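# An exact integral test for the $\mathcal P$-admissibility of exponential rate priors that are improper only at zero

Claude

*Autonomous unpublished manuscript*

Let $X$ be an exponential random variable with rate $\theta$, or more generally a gamma random variable with rate $\theta$ and known shape $\alpha\ge1$. Let $\nu$ be an improper prior that has proper posteriors and gives finite mass to $[1,\infty)$. The prior is $\mathcal P$-admissible if the posterior mean of every bounded function of $\theta$ is almost-$\nu$-admissible under squared error loss. We prove, with no further condition on $\nu$, that this happens if and only if $\int_1^\infty \operatorname{var}(\theta|x)/m(x)\,dx=\infty$, where $m$ is the marginal density of $X$. For $\alpha=1$ the condition becomes $\int_1^\infty m'(x)^2/m(x)^3\,dx=\infty$. In that case the sufficient condition of Hobert, Marchev and Schweinsberg is necessary when $x\,\mathrm E(\theta|x)$ is bounded for large $x$. It is not necessary in general: there is a $\mathcal P$-admissible prior whose tail Markov chain is transient. The necessity half of our test holds in every natural exponential family on an interval with a log-concave carrier density, at each end where the marginal has infinite mass.

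*Keywords:* admissibility; electrical network; exponential family; improper prior; posterior variance; strong admissibility; tail Markov chain

## 1. Introduction

### 1.1. Priors for an exponential rate and the main result

Let $X$ have density $\theta^\alpha x^{\alpha-1}e^{-\theta x}/\Gamma(\alpha)$ on $(0,\infty)$, where $\theta>0$ is unknown and $\alpha\ge1$ is known. The case $\alpha=n$ is that of the sufficient statistic for $n$ exponential observations. A Borel measure $\nu$ on $(0,\infty)$ satisfies *assumption $\mathcal B$* if
$$\nu((0,\infty))=\infty\qquad\text{and}\qquad\int\min(1,\theta^\alpha)\,\nu(d\theta)<\infty .$$
Thus $\nu$ is improper at $0$ and proper at $\infty$, and the marginal density
$$m(x)=\frac{x^{\alpha-1}}{\Gamma(\alpha)}\int\theta^\alpha e^{-\theta x}\,\nu(d\theta)$$
is finite. Write $q(x)$ and $v(x)$ for the posterior mean and variance of $\theta$.

Loss is squared error throughout, and all functions are Borel. An estimator is *almost-$\nu$-admissible* if no competitor has risk that is nowhere larger and is smaller on a set of positive $\nu$-measure. The prior is *$\mathcal P$-admissible*, or *strongly admissible*, if the posterior mean of every bounded real function of $\theta$ has this property.

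Eaton (1992) proved that recurrence of a certain Markov chain on the parameter space implies $\mathcal P$-admissibility. Hobert and Robert (1999) transferred his criterion to a chain on the sample space. Hobert, Marchev and Schweinsberg (2004), henceforth HMS, considered $\alpha=1$ and improper priors with a positive density and $\int\theta\,\nu(d\theta)<\infty$. The chain on the sample space is then a *tail Markov chain*, with transition density $-m'(x+y)/m(x)$ and associated hazard rate $q$. HMS showed that it is recurrent, so that $\nu$ is $\mathcal P$-admissible, if
$$\int_1^\infty\frac{dx}{x^2m(x)}=\infty. \tag{1}$$
They also gave a condition for transience. Eaton's theorem says nothing about transient chains, however, so this method cannot show that a prior is not $\mathcal P$-admissible. Our main result, proved in Section 4, decides every prior in their class.

**Theorem 1.** *Let $\alpha\ge1$ and let $\nu$ satisfy assumption $\mathcal B$. Then $\nu$ is $\mathcal P$-admissible if and only if*
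$$\int_1^\infty\frac{v(x)}{m(x)}\,dx=\infty. \tag{2}$$
*If (2) holds, the posterior mean of every bounded function is admissible in the ordinary sense. If (2) fails, the posterior mean of some bounded function can be strictly improved at every $\theta>0$.*

**Remark 1.** Let $\alpha=1$. Then $q=-m'/m$ decreases to $0$ and $v=-q'$. Writing $1/m(x)=1/m(1)+\int_1^xq/m$ and applying Tonelli's theorem gives $\int_1^\infty v/m=q(1)/m(1)+\int_1^\infty q^2/m$. So (2) is equivalent to
$$\int_1^\infty\frac{m'(x)^2}{m(x)^3}\,dx=\infty. \tag{3}$$
With $u=m^{-1/2}$, condition (1) says that $\int_1^\infty u^2/x^2=\infty$, and (3) says that $\int_1^\infty(u')^2=\infty$. The implication from (1) to (3) is therefore Hardy's inequality.

**Corollary 1.** *Let $\alpha=1$, let $\nu$ satisfy assumption $\mathcal B$, and suppose that $\limsup_{x\to\infty}xq(x)<\infty$. Then $\nu$ is $\mathcal P$-admissible if and only if (1) holds. If $\nu$ also belongs to the class considered by HMS, both statements are equivalent to recurrence of the tail Markov chain.*

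*Proof.* The integrand in (3) is $q^2/m$, so (3) implies (1) when $xq(x)$ is bounded on $[1,\infty)$. In the class of HMS, (1) implies recurrence, which implies $\mathcal P$-admissibility. $\square$

The bound on $xq(x)$ cannot be dropped; see Example 3 in Section 4.

**Example 1.** Let $\alpha=1$ and $\nu(d\theta)=\theta^{a-1}e^{-b\theta}d\theta$, where $-1<a\le0$ and $b>0$. Here $m(x)\propto(b+x)^{-a-1}$, and (3) holds only for $a=0$. That case was known to be $\mathcal P$-admissible (Hobert and Robert, 1999; HMS, Example 5). Theorem 1 shows that none of the others is.

**Example 2.** Let $\alpha=1$ and $\nu(d\theta)=\theta^{-1}\{\log(e+1/\theta)\}^\gamma e^{-\theta}d\theta$, where $\gamma\ge-1$. Then $m(x)\sim(\log x)^\gamma/x$ and $xq(x)\to1$. Hence $\nu$ is $\mathcal P$-admissible exactly when $\gamma\le1$.

### 1.2. A necessary condition in log-concave exponential families

The harder half of Theorem 1 is the necessity of (2), and we prove it in greater generality. Let $w$ be positive and log-concave on an open interval $I=(x_-,x_+)$. Consider the densities $e^{\theta x}w(x)/Z(\theta)$ for $\theta\in\Theta=\{\theta:Z(\theta)<\infty\}$, where $Z(\theta)=\int_Ie^{\theta x}w(x)\,dx$. Let $\nu$ be a prior on $\Theta$ whose marginal density $m$ is finite on $I$. Again let $v$ be the posterior variance of $\theta$.

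**Theorem 2.** *In this setting, suppose that for some $x_0\in I$,*
$$\int_{x_0}^{x_+}m(x)\,dx=\infty\qquad\text{and}\qquad\int_{x_0}^{x_+}\frac{v(x)}{m(x)}\,dx<\infty. \tag{4}$$
*Then there are a bounded function $\phi$ and a bounded estimator of $\phi(\theta)$ whose risk is strictly smaller than that of the posterior mean at every $\theta\in\Theta$. The same conclusion holds if (4) is satisfied on $(x_-,x_0)$ instead.*

Brown (1971) and Johnstone (1984) linked admissibility to recurrence in both directions for a single estimand, a normal mean and a Poisson mean respectively. Work on all bounded estimands at once includes Hobert and Schweinsberg (2002), Eaton *et al.* (2007; 2008) and Shea and Jones (2014). These papers give sufficient conditions for $\mathcal P$-admissibility. Eaton *et al.* (2008, Example 1.1) remarked that they knew no proof of its failure even for Lebesgue measure on a normal mean in three or more dimensions. For the different problem of prediction in gamma models under Kullback–Leibler loss, see Komaki (2026).

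In one dimension, Theorem 2 shows that the criteria of Brown and Eaton select the same priors when the shrinkage is bounded.

**Corollary 2.** *Let $X\sim N(\theta,1)$, and suppose that $m$ is finite and $\mathrm E(\theta|x)-x$ is bounded. Then $\nu$ is $\mathcal P$-admissible if and only if $\int_0^\infty dx/m(x)=\int_{-\infty}^0dx/m(x)=\infty$. This is Brown's (1971) condition for admissibility of $\mathrm E(\theta|X)$.*

*Proof.* The hypothesis says that $|m'/m|\le k$ for some $k$. Since $v=1+(\log m)''$,
$$\int_0^t\frac vm=\Big[\frac{m'}{m^2}\Big]_0^t+\int_0^t\frac{1+(m'/m)^2}{m}.$$
If $\int_0^\infty1/m<\infty$, then $\int_0^\infty m=\infty$, and letting $t\to\infty$ through points with $m(t)\ge1$ gives (4). The other end is symmetric.

Conversely, $\mathrm E(e^{u(\theta-x)}|x)=e^{u^2/2}m(x+u)/m(x)\le e^{u^2/2+k|u|}$. For a Lipschitz function $f$ of compact support, it follows that
$$\operatorname{var}(f|x)\le\int f'(t)^2\,\mathrm E\big(|\theta-x|1_{\{|\theta-x|\ge|t-x|\}}\big|x\big)\,dt\le C\int f'(t)^2e^{-(k+1)|t-x|}dt.$$
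Hence $\int\operatorname{var}(f|x)m(x)\,dx\le C'\int(f')^2m$. If both integrals in the statement diverge, the right side can be made arbitrarily small with $f\ge1_{[-i,i]}$, for each $i$. This is Eaton's Dirichlet form condition for $\mathcal P$-admissibility (Eaton *et al.*, 2008, Theorems 2.1, 2.2 and 2.4). $\square$

**Remark 2.** We do not claim a converse to Theorem 2 for every log-concave family, or for gamma priors that are improper at both ends. The function $\phi$ comes from a fixed point theorem and is not explicit.

Section 2 contains three lemmas on the way the posterior changes with the observation. Section 3 uses them to prove Theorem 2. Section 4 completes the proof of Theorem 1 and gives a $\mathcal P$-admissible prior with a transient chain.

## 2. The path of posterior distributions

In this section and the next we assume (4). Put
$$\sigma(d\theta)=\frac{\nu(d\theta)}{Z(\theta)},\qquad L(x)=\int e^{\theta x}\sigma(d\theta),\qquad\ell_x(\theta)=\frac{e^{\theta x}}{L(x)}.$$
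Then $m=wL$, $v=(\log L)''$, and the posterior is $\pi_x=\ell_x\sigma$. We write $\mathrm E_x$, $\operatorname{var}_x$ and $\operatorname{cov}_x$ for moments under $\pi_x$, and use the identity $(d/dx)\mathrm E_xf=\operatorname{cov}_x(f,\theta)$.

The measure $\sigma$ charges $(\theta,\infty)$ for every $\theta\in\Theta$. Otherwise $m(x)\le L(x_0)e^{\theta(x-x_0)}w(x)$ for $x\ge x_0$, contrary to (4). In particular, $v>0$. Define an increasing function $s$ by $s(x_0)=0$ and
$$s'(x)=\tfrac12\mathrm E_x|\theta-\mathrm E_x\theta|\le\tfrac12\sqrt{v(x)}.$$
The *$s$-distance* between $x$ and $y$ is $|s(x)-s(y)|$.

**Lemma 1.**

(i) *If $0\le f\le1$, then $|\mathrm E_xf-\mathrm E_yf|\le|s(x)-s(y)|$.*

(ii) *We have $s(x)\to\infty$ as $x\to x_+$. For each $\theta\in\Theta$ there is a $C_\theta<\infty$ such that $\ell_x(\theta)\le C_\theta e^{-s(x)}$ for $x\ge x_0$.*

(iii) *For each $z\in I$ there is a $b$ such that $\pi_x(\theta>b)\le e^{s(x)-s(z)}$ for $x\le z$, and $\pi_x(\theta\le b)\le e^{2+s(z)-s(x)}$ for $x\ge z$.*

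(iv) *Let $\omega_1,\omega_2$ be measures with finite masses $a_1,a_2$, carried by intervals at $s$-distance $t$ from each other. If $V_i=\int\ell_x\,\omega_i(dx)$, then $\int\sqrt{V_1V_2}\,d\sigma\le4\sqrt{a_1a_2}\,e^{-t/4}$.*

*Proof.* Part (i) follows from $|\operatorname{cov}_x(f,\theta)|\le s'(x)$.

Let $P(x)=\pi_x(\theta>b)$. Since $\mathrm E_x|\theta-b|\ge s'(x)$,
$$P'=(1-P)\,\mathrm E_x(\theta-b)_++P\,\mathrm E_x(b-\theta)_+\ge P(1-P)s'. \tag{5}$$
The same holds for $\bar P(x)=\pi_x(\theta\ge b)$. Thus the log odds increase at least as fast as $s$.

For (iii), let $b$ be a median of $\pi_z$. The first bound follows from (5). To the right of $z$ we have $\bar P\ge1/2$. As long as $P\le1/2$, the equality in (5) then gives $P'+\bar P'\ge s'/2$. During this time $P+\bar P$ can increase by at most $1$. Hence $P\ge1/2$ once $s(x)\ge s(z)+2$, and (5) gives the second bound.

For (iv) with $t>0$, apply (iii) at the $s$-midpoint of the gap between the intervals, and use the Cauchy–Schwarz inequality on $\{\theta>b\}$ and on $\{\theta\le b\}$. For $t=0$, use that inequality directly.

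For (ii), choose $b\in\Theta$ with $\sigma((\theta,b])>0$. Then
$$\ell_x(\theta)\int_{(\theta,b]}e^{(t-\theta)x}\sigma(dt)\le1-P(x),$$
and (5) gives the stated bound. If $x_+=\infty$, the display also shows that $\ell_x(\theta)\to0$. If $x_+<\infty$, then $w$ is bounded near $x_+$. By (4), the convex function $L$ then tends to infinity, and again $\ell_x(\theta)\to0$. So $\ell_x$ cannot converge in $L^1(\sigma)$, and (i) shows that $s$ is unbounded. $\square$

We next find points at which the standardized posterior has uniformly bounded exponential moments. They may be rare, but log-concavity forces $v/m$ to be small far away from them. For $c_0>0$, let $\mathcal K$ be the class of laws of random variables $Y$ with
$$\mathrm EY=0,\qquad\mathrm EY^2=1,\qquad\mathrm Ee^{\pm c_0Y}\le2.$$
This class is weakly compact.

**Lemma 2.** *There are $c_0\in(0,1/8]$ and a relatively closed set $\mathcal R\subset I$, with least element $x_1>x_0$, having the following properties.*

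(i) *For $y\in\mathcal R$, the interval $\{x:|x-y|\sqrt{v(y)}\le c_0\}$ lies in $[x_0,x_+)$, and $v\le4v(y)$ on it. The law of $(\theta-\mathrm E_y\theta)/\sqrt{v(y)}$ under $\pi_y$ belongs to $\mathcal K$. Moreover, $v(x)\ge v(y)/2$ when $|x-y|\sqrt{v(y)}\le c_0'$, where $c_0'\in(0,c_0]$ depends only on $c_0$.*

(ii) *Let $d_{\mathcal R}$ denote $s$-distance to $\mathcal R$. On $[x_0,x_+)$, the function $(1+d_{\mathcal R})^2\sqrt v/m$ is bounded and the function $(1+d_{\mathcal R})^4v/m$ is integrable.*

*Proof.* Put $U=1/m$ and $\Delta(x)=1/(8\sqrt{v(x)})$. Call $x$ *regular* if
$$x_0\le x-2\Delta(x),\qquad x+2\Delta(x)\le x_+,\qquad v\le4v(x)\text{ on }[x-\Delta(x),x+\Delta(x)].$$
Fix $x_1\in(x_0,x_+)$. Choose $c_0\le1/8$ so that these conditions hold at $x_1$ with $\Delta_{x_1}=c_0/\sqrt{v(x_1)}$ in place of $\Delta(x_1)$. Let $\mathcal R$ consist of $x_1$ and the regular points $y>x_1$, and put $\Delta_y=\Delta(y)$ for the latter.

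For $y\in\mathcal R$, the log moment generating function of the standardized posterior has second derivative at most $4$ on $[-c_0,c_0]$. So the law belongs to $\mathcal K$. The third derivative is then uniformly bounded on $[-c_0/2,c_0/2]$, which gives (i).

Since $\log U+\log L$ is convex, $U(y)\le C\{U(y-t)+U(y+t)\}$ for $0\le t\le\Delta_y$. Integrating over $t\le c_0'/\sqrt{v(y)}$ gives
$$Q_y:=\frac{U(y)}{\Delta_y}\le C\int_{y-\Delta_y}^{y+\Delta_y}vU,\qquad y\in\mathcal R. \tag{6}$$
In particular, the $Q_y$ are bounded, and so is $\sqrt v\,U$ on $\mathcal R$.

Let $(y,z)$ be a component of $[x_1,x_+)\setminus\mathcal R$. We use a doubling argument of the kind in Poláčik *et al.* (2007). Suppose that $[x-2\Delta(x),x+2\Delta(x)]\subset(y,z)$. As $x$ is not regular, some $x'$ within $\Delta(x)$ of $x$ has $\Delta(x')<\Delta(x)/2$. The interval associated with $x'$ lies inside that associated with $x$. Repeating this step would make $v$ unbounded on a compact set. Therefore
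$$\sqrt{v(x)}\le\frac1{4\min(x-y,z-x)},\qquad y<x<z.$$
Also $\sqrt v\le1/(4\Delta_y)$ within $\Delta_y$ of $y$. Thus, on the left half of $(y,z)$,
$$\sqrt{v(x)}\le\frac1{2\Delta_yu},\qquad d_{\mathcal R}(x)\le\tfrac14\log u,\qquad\text{where }u=1+\frac{x-y}{\Delta_y}. \tag{7}$$
If $z\in\mathcal R$, the symmetric bounds hold on the right half.

Suppose first that $z\in\mathcal R$. Put $T=z-y$, $t=(x-y)/T$ and $Q=\max(Q_y,Q_z)$. Convexity of $\log U+\log L$ gives
$$\log U(x)\le(1-t)\log U(y)+t\log U(z)+(1-t)\int_y^x(a-y)v(a)\,da+t\int_x^z(z-a)v(a)\,da. \tag{8}$$

If $T<\Delta^*:=\max(\Delta_y,\Delta_z)$, then $\sqrt v\le1/(4\Delta^*)$ on the component, and (8) gives $U\le CQ\Delta^*$. The component then has $s$-length at most $1/8$, and $\sqrt v\,U\le CQ$ on it.

Now let $T\ge\Delta^*$ and $t\le1/2$. The third term on the right of (8) is at most $\frac14\log u$. Splitting the last integral at the midpoint bounds the fourth term by $\frac14+t\log(2T/\Delta_z)$. Since $T/\Delta_y\le u/t$ and $t^{-t}$ is bounded,
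$$U(x)\le CQ\Delta_yu^{1/4}(2T/\Delta_y)^t\le CQ\Delta_yu^{3/4}. \tag{9}$$
By (7) and (9), $\sqrt v\,U\le CQu^{-1/4}$ and $vU\,dx\le CQu^{-5/4}du$. The right half is symmetric. Hence the supremum and the integral in (ii), taken over this component, are at most $CQ$.

If $z=x_+=\infty$, then (7) holds for all $x>y$. By (4) there are points $z'\to\infty$ with $U(z')\le(z')^2$. Use (8) with $z'$ in place of $z$. Its last term is at most $1/4$, so in the limit $U(x)\le CU(y)u^{1/4}$. The same estimates follow with $Q=Q_y$.

The case $z=x_+<\infty$ cannot occur. The bound on $v$ would give $L(x)\le C(z-x)^{-1/16}$ near $z$, and hence $U(x)\ge c(z-x)$. Then (4) would make $(z-x)v(x)$ integrable, so that $L$ would be bounded near $z$. This contradicts the first condition in (4).

Finally, $\mathcal R$ and the components of $s$-length at most $2$ contribute at most $16\int_{x_0}^{x_+}vU$ to the integral in (ii). The intervals in (6) have $s$-length at most $1/4$, so those centred at endpoints of the longer components have bounded overlap. Summing (6) over these endpoints proves (ii). $\square$

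The third lemma supplies the local shape of the function $\phi$.

**Lemma 3.** *There are constants $B>0$, $c>0$ and $0<\varepsilon_-<\varepsilon_+$, depending only on $c_0$, such that for every law in $\mathcal K$ there is a $b\in[-B,B]$ with the following property. For $|\beta|\le B$ and $\varepsilon\in[\varepsilon_-,\varepsilon_+]$, put*
$$D=(Y-b)^2+\varepsilon,\qquad\psi=(Y-\beta)/D.$$

(i) *$\mathrm E\psi\ge c$ if $\beta=-B$, and $\mathrm E\psi\le-c$ if $\beta=B$.*

(ii) *$\mathrm E(Y-\beta)\psi>2/3$ if $\varepsilon=\varepsilon_-$, and $\mathrm E(Y-\beta)\psi\le1/4$ if $\varepsilon=\varepsilon_+$.*

*Proof.* For $\zeta=b+i\sqrt\varepsilon$, let $S(\zeta)=\mathrm E(Y-\zeta)^{-1}$. Minimizing a quadratic gives
$$\min_{\beta\in\mathbb R}\mathrm E\frac{(Y-\beta)^2}{D}=1-\frac{|S(\zeta)|^2}{\mathrm ED^{-1}}=1-\frac{\operatorname{Im}\zeta}{\operatorname{Im}\{-1/S(\zeta)\}}.$$
The function $-1/S$ is analytic and maps the upper half-plane into itself. By the Nevanlinna representation (Donoghue, 1974),
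$$\frac{\operatorname{Im}\{-1/S(\zeta)\}}{\operatorname{Im}\zeta}=a+\int\frac{\mu(dt)}{|t-\zeta|^2}$$
for some $a\ge0$ and some positive measure $\mu$. If $\mu=0$, then $-1/S$ is affine and $Y$ is degenerate. So $\mu\ne0$, and there are intervals of arbitrarily small length $t$ whose $\mu$-mass is at least a fixed multiple of $t$. Taking $\zeta$ at height $t$ above such an interval shows that the last display is unbounded. Hence the minimum exceeds $2/3$ for some $\zeta$.

For fixed $\zeta$ the minimum is weakly continuous in the law. By compactness, finitely many values of $\zeta$ suffice for all of $\mathcal K$. Let $\varepsilon_-$ be the least of their values of $\varepsilon$, and let $b_0$ be the largest of their values of $|b|$. Put $B=2b_0+2$ and $\varepsilon_+=\varepsilon_-+4(1+B^2)$. The minimum decreases in $\varepsilon$, and $\mathrm E(Y-\beta)^2/D\le(1+B^2)/\varepsilon$. This gives (ii).

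As $|Y-b|$ and $1/D$ are negatively correlated, $|\mathrm E\psi+\beta\,\mathrm ED^{-1}|\le(1+2b_0)\mathrm ED^{-1}$. Jensen's inequality gives $\mathrm ED^{-1}\ge(1+b_0^2+\varepsilon_+)^{-1}$, and (i) follows. $\square$

For all these functions $\psi$ we also have
$$|\psi|\le K-1\qquad\text{and}\qquad\mathrm E|\psi|\ge c, \tag{10}$$
with $K$ and $c>0$ depending only on $c_0$. The second bound follows from $1\le\{\mathrm E(Y-\beta)^2\}^2\le\mathrm E|\psi|\cdot\mathrm E(|Y-\beta|^3D)$.

## 3. Construction of an inadmissible posterior mean

This section proves Theorem 2. By reflection it is enough to treat the right end. Write $\delta(x)=\mathrm E_x\phi$. We seek an improvement on $\delta$ in a direction $\eta/m$.

The electrical interpretation of reversible chains (Doyle and Snell, 1984) explains the plan. For $\eta\ge0$, improvement requires $\phi$ to be a potential that drives a current to infinity through the conductances $\eta(x)\,dx\,\pi_x(d\theta)$. Condition (4) allows conductance of order one per unit of $s$-length. A constant current through such a network would make $\phi$ unbounded. We therefore insert signed pieces of $\eta$ that act as batteries and restore the potential at intervals.

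Below, $c$ and $C$ are positive constants that depend only on $c_0$. The number $N$ is sufficiently large, and $A=e^N$. Constants written $C_N$ may also depend on $N$.

**The weights.** Starting from $x_1$, let $x_{j+1}$ be the first point of $\mathcal R$ with $s(x_{j+1})\ge s(x_j)+N^2$, if there is one. Call these points *sites*, and let $d(x)$ be the $s$-distance to the nearest site. Since $d\le N^2+d_{\mathcal R}$, Lemma 2 gives, on $[x_0,x_+)$,
$$\chi:=(1+d)^2\sqrt v/m\ \text{ is bounded},\qquad\int\chi\,(1+d)^2\sqrt v\,dx<\infty. \tag{11}$$

At the site $x_j$, write $\ell_j=\ell_{x_j}$, $\mathrm E_j=\mathrm E_{x_j}$ and $Y_j=(\theta-\mathrm E_j\theta)/\sqrt{v(x_j)}$. Use the local coordinate $\xi=(x-x_j)\sqrt{v(x_j)}$ on $O_j=\{|\xi|\le c_0\}$. Each half of $O_j$ has $s$-length at most $1/8$. On $O_j$,
$$\ell_x=\ell_je^{\xi Y_j}/M_j(\xi),\qquad M_j(\xi)=\mathrm E_je^{\xi Y_j}\in[1,2].$$
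Take $b_j$ from Lemma 3. We shall choose parameters
$$\beta_j\in[-B,B],\qquad\varepsilon_j\in[\varepsilon_-,\varepsilon_+],\qquad\lambda_j\in[N^{-8},1].$$
Let $D_j$ and $\psi_j$ be the corresponding functions from Lemma 3, regarded as functions of $\theta$.

Let $\rho$ have density $\lambda_j(1+d)^2s'$ between $x_j$ and the next site, or between $x_j$ and $x_+$ if there is no next site. Set this density to zero on every $O_i$ and to the left of $x_1$. Let $\kappa$ be the probability density proportional to $(1-A^4\xi^2)_+^4$. On $O_j$, define
$$\eta_j(dx)=AM_j(\xi)\{\kappa''+2b_j\kappa'+(b_j^2+\varepsilon_j)\kappa\}(\xi)\,d\xi.$$
For a smooth function $F$ of $\xi$, integration by parts gives
$$\int\ell_xF\,\eta_j(dx)=A\ell_j\int\kappa(\xi)e^{\xi Y_j}\{D_jF+2(Y_j-b_j)F'+F''\}\,d\xi. \tag{12}$$
Put $V_j=A\ell_j\int\kappa(\xi)e^{\xi Y_j}d\xi$ and $W_j=D_jV_j=\int\ell_x\,\eta_j(dx)$. Although $\eta_j$ is signed, $W_j$ is positive. If $y_j^\pm$ are the endpoints of $O_j$, then
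$$\ell_j\le\varepsilon_-A\ell_j\le W_j\le CA(\ell_{y_j^-}+\ell_{y_j^+}). \tag{13}$$

Let $\eta=\rho+\sum_j\eta_j$. Let $\bar\rho$ be $\rho$ plus the measure $\kappa(\xi)d\xi$ on each $O_j$. We use the same letters for their Lebesgue densities. Since $\kappa^2+(\kappa')^2+(\kappa'')^2\le C_N\kappa$, Lemma 2(i) gives
$$\eta^2\le C_N(1+d)^2\sqrt v\,\bar\rho,\qquad\bar\rho\le C_N(1+d)^2\sqrt v. \tag{14}$$

It suffices to find parameters, a number $\tau>0$ and a bounded $\phi$ such that
$$\int\ell_x(\theta)\{\phi(\theta)-\delta(x)\}\,\eta(dx)\ \ge\ \tau\int\ell_x(\theta)\chi(x)\,\bar\rho(dx)\qquad\text{for all }\theta\in\Theta. \tag{15}$$
Indeed, $h=\eta/m$ is bounded by (11) and (14), and $\ell_x(\theta)m(x)$ is proportional to the sampling density. Writing $\mathrm E^\theta$ for sampling expectation, (14) and (15) give $\mathrm E^\theta h\{\phi(\theta)-\delta\}\ge\tau'\mathrm E^\theta h^2$ for a constant $\tau'>0$. The risk of $\delta+\tau'h$ is then below that of $\delta$ by at least $(\tau')^2\mathrm E^\theta h^2>0$.

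**A finite network.** We first truncate the construction. If there are infinitely many sites, fix any $k\ge1$. If there are exactly $k$ sites, let $x_{k+1}$ be any point with $s(x_{k+1})\ge s(x_k)+N^2$, leaving $d$ unchanged. Restrict $\rho$ to $[x_1,x_{k+1}]$, and retain only the local pieces with $j\le k$ in $\eta$ and $\bar\rho$. Set
$$W_{k+1}=\ell_{x_{k+1}},\qquad W=\int\ell_x\,\rho(dx)+\sum_{j\le k+1}W_j,\qquad r=\tau\int\ell_x\chi(x)\,\bar\rho(dx).$$
By (11) and (14), both $\int r\,d\sigma$ and $\sup r/W$ tend to zero with $\tau$, uniformly in the parameters and the truncation. We take $\tau$ so small that both are at most $A^{-1}$. It will be reduced once more in Step 1 below.

For a bounded function $f$ and numbers $t_1,\dots,t_{k+1}$, define
$$\mathcal D(f;t)=\int\operatorname{var}_x(f)\,\rho(dx)+\sum_{j\le k+1}\int W_j(f-t_j)^2d\sigma.$$

**Lemma 4.** *For $n\le k$ we have $|t_n-t_{n+1}|\le C\{\mathcal D(f;t)/\lambda_n\}^{1/2}$. Moreover, each point of $[x_n,x_{n+1}]$ is within $s$-distance $1/3$ of a point $y$ at which $|\mathrm E_yf-t_n|$ obeys the same bound.*

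*Proof.* Divide $[x_n,x_{n+1}]$ into intervals $I_i$ of $s$-length between $1/4$ and $1/3$. Let $a_i=\min_{I_i}(1+d)^2$, so that $\sum_i1/a_i\le C$. At least $1/8$ of a unit of $s$-length in each $I_i$ lies outside the sets $O_j$. Hence some $y_i\in I_i$ satisfies
$$\lambda_na_i\operatorname{var}_{y_i}(f)\le8\int_{I_i}\operatorname{var}_x(f)\,\rho(dx).$$
Add $x_n$ and $x_{n+1}$ at the ends of this list of points. By Lemma 1(i), consecutive points $y,y'$ have $\int\min(\ell_y,\ell_{y'})\,d\sigma\ge1/3$. Therefore
$$(\mathrm E_yf-\mathrm E_{y'}f)^2\le6\{\operatorname{var}_y(f)+\operatorname{var}_{y'}(f)\}.$$
At the two ends, $\mathrm E_{x_j}(f-t_j)^2\le\mathcal D(f;t)$ because $W_j\ge\ell_{x_j}$. Sum the differences and apply the Cauchy–Schwarz inequality with weights $a_i$. $\square$

*Proof of Theorem 2.* We establish (15) in four steps.

*Step 1: a fixed point.* Given $|\phi|\le2K$, let $\delta_j(\xi)$ denote its posterior mean in the local coordinate at $x_j$. We aim for
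$$\delta_j(0)=0,\qquad\delta_j'(0)=\tfrac12,\qquad\delta_j''(0)=b_j-\beta_j,$$
because these values make the expression in braces in (12) equal to $Y_j-\beta_j$ at $\xi=0$. For $j\le k$, define $\tilde\psi_j$ by
$$W_j\tilde\psi_j=\int\ell_x\delta(x)\,\eta_j(dx)-V_j\Big[D_j\delta_j(0)+2(Y_j-b_j)\{\delta_j'(0)-\tfrac12\}+e_j\Big], \tag{16}$$
where $e_j=\delta_j''(0)-b_j+\beta_j$. Put $\tilde\psi_{k+1}=0$. The first three derivatives of $\delta_j$ are bounded by $C$ on $|\xi|\le c_0/2$. Hence (12) gives, for all $\theta$ and $j\le k$,
$$|\tilde\psi_j-\psi_j|\le CA^{-2},\qquad|\tilde\psi_j|\le K. \tag{17}$$
Define
$$T\phi=\frac1W\Big\{\int\ell_x\delta(x)\,\rho(dx)+\sum_jW_j\tilde\psi_j+r\Big\},\qquad J_n=\sum_{j=n+1}^{k+1}\int W_j(\phi-\tilde\psi_j)\,d\sigma.$$
Consider the simultaneous update
$$\phi\mapsto\min(2K,T\phi),\qquad\beta_j\mapsto\beta_j+\mathrm E_j\phi,$$
$$\varepsilon_j\mapsto\varepsilon_j+\mathrm E_j(Y_j\phi)-\tfrac12,\qquad\lambda_j\mapsto\lambda_j+N^{-3}-J_j,$$
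for $j\le k$, with each parameter then projected onto its allowed interval. Note that $T\phi\ge-2K$.

Give the ball $\{|\phi|\le2K\}$ of $L^\infty(\sigma)$ its weak-star topology, in which it is compact and metrizable. Weak-star convergence implies bounded pointwise convergence of $\delta$, and convergence of the derivatives in (16). By dominated convergence, the update is continuous. It is a self-map of a compact convex set, so it has a fixed point by the Schauder–Tychonoff theorem. We work with this fixed point from now on.

The cap $2K$ is not reached. To see this, let $f=(\phi-K)_+$, multiply $\phi\le T\phi$ by $Wf$, and integrate. Since $\operatorname{cov}_x(\phi,f)\ge\operatorname{var}_x(f)$ and $(\phi-\tilde\psi_j)f\ge f^2$, we obtain $\mathcal D(f;0)\le K\int r\,d\sigma$. Lemmas 4 and 1(i) now give
$$\mathrm E_xf\le\frac K3+CN^4\Big(\int r\,d\sigma\Big)^{1/2}\le\frac K2,\qquad x\in[x_1,x_{k+1}],$$
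provided $\tau$ is small enough. This choice of $\tau$ does not depend on the truncation. Thus $T\phi\le3K/2+A^{-1}<2K$, and we may take $\phi=T\phi$ at every point of $\Theta$. For bounded $f$, this equation yields
$$\int\operatorname{cov}_x(\phi,f)\,\rho(dx)+\sum_j\int W_j(\phi-\tilde\psi_j)f\,d\sigma=\int rf\,d\sigma. \tag{18}$$

*Step 2: the first two local conditions.* Fix $n\le k$. Write $W=W^-+W_n+W^+$, where $W^-$ and $W^+$ collect the terms to the left and right of $x_n$. Put $p=W_n/W$. Let $\bar W^\pm\ge W^\pm$ be obtained by replacing each $W_j$, $j\le k$, by its upper bound in (13). Splitting $\rho$ into pieces of unit $s$-length and applying Lemma 1(iv) gives
$$\int\sqrt{\ell_n(\bar W^-+\bar W^+)}\,d\sigma\le C\sum_{i\ge0}(2+i)e^{-i/4}+C\sqrt A\sum_{i\ge1}e^{-iN^2/4}\le C.$$
In particular, $\bar W^-+\bar W^+\le C\ell_n$ at some value of $\theta$. The ratio $\bar W^-/\ell_n$ is non-increasing in $\theta$, and $\bar W^+/\ell_n$ is non-decreasing. It follows that $\min(W^-,W^+)\le C\ell_n$ everywhere. Using $1-p\le\sqrt{1-p}$ and (13), we conclude that
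$$\mathrm E_n(1-p)\le CA^{-1/2},\qquad\int\frac{W^-W^+}{W}\,d\sigma\le C\,\mathrm E_n(1-p)\le CA^{-1/2}. \tag{19}$$

Since $\phi=T\phi$, we have $|\phi-\tilde\psi_n|\le C(1-p)+r/W$. Hence
$$\mathrm E_n|\phi-\psi_n|\le CA^{-1/2},\qquad\mathrm E_n|(Y_n-\beta_n)(\phi-\psi_n)|\le CA^{-1/4}. \tag{20}$$
If $\mathrm E_n\phi>0$, the fixed point property forces $\beta_n=B$. This contradicts (20) and Lemma 3(i). A negative value is excluded in the same way. So $\mathrm E_n\phi=0$, and $\mathrm E_n(Y_n\phi)=\mathrm E_n(Y_n-\beta_n)\phi$.

If this last number were above or below $1/2$, then $\varepsilon_n$ would equal $\varepsilon_+$ or $\varepsilon_-$, respectively. Both cases contradict (20) and Lemma 3(ii). Thus
$$\delta_n(0)=0,\qquad\delta_n'(0)=\tfrac12,\qquad1\le n\le k. \tag{21}$$

*Step 3: the currents.* We show that $J_n=N^{-3}$ for $1\le n\le k$. Monotone iteration from $0$ gives a function $0\le g\le1$ with
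$$Wg=\int\ell_x\,\mathrm E_xg\,\rho(dx)+\sum_{j>n}W_j.$$
Put $t_j=1_{\{j>n\}}$. Then, for bounded $f$,
$$\int\operatorname{cov}_x(g,f)\,\rho(dx)+\sum_j\int W_j(g-t_j)f\,d\sigma=0. \tag{22}$$
So $g$ minimizes $\mathcal D(\cdot\,;t)$. Taking $f=1$ and $f=g$ shows that the minimum is
$$\mathcal C_n=\sum_{j\le n}\int W_jg\,d\sigma=\sum_{j>n}\int W_j(1-g)\,d\sigma.$$
Lemma 4 bounds $\mathcal C_n$ from below. For an upper bound, use the test function $1_{\{\theta>b\}}$, where $b$ comes from Lemma 1(iii) with $s(z)=s(x_n)+N^2/2$. Together with (13), this gives
$$c\lambda_n\le\mathcal C_n\le C\lambda_nN^4+CAe^{-N^2/2}. \tag{23}$$
Subtracting (22) with $f=\phi$ from (18) with $f=g$ gives
$$J_n=\sum_{j\le n}\int W_j\tilde\psi_jg\,d\sigma-\sum_{j>n}\int W_j\tilde\psi_j(1-g)\,d\sigma+\int rg\,d\sigma. \tag{24}$$
We claim that
$$\sum_{j\le n}\int W_j\tilde\psi_jg\,d\sigma\ge cN^{-2}\mathcal C_n-CA^{-1/2}. \tag{25}$$

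To prove this, write $Wg=H^-+H^++\sum_{j>n}W_j$, where $H^-$ and $H^+$ are the parts of $\int\ell_x\mathrm E_xg\,\rho(dx)$ from $x<x_n$ and $x>x_n$. Let $W^0=\int_{x<x_n}\ell_x\,\rho(dx)\le W^-$. By Fubini's theorem,
$$\int H^-d\sigma=\int W^0g\,d\sigma\le\int\frac{W^0(H^-+W^+)}{W}\,d\sigma.$$
As $\sum_{j\le n}W_j\le W-W^0$, this and (19) imply
$$\int\frac{H^-\sum_{j\le n}W_j}{W}\,d\sigma\le CA^{-1/2}.$$
Next, the product of $\sum_{j<n}W_j$ and $H^++\sum_{j>n}W_j$ is at most $W^-W^+$, so (19) applies to it as well. Finally, by (13) and Lemma 1(iv),
$$\sum_{j>n}\int\frac{W_nW_j}{W}\,d\sigma\le\sum_{j>n}\int\sqrt{W_nW_j}\,d\sigma\le CAe^{-N^2/4}.$$
These three bounds show that $g\sum_{j\le n}W_j$ differs from $pH^+$ by at most $CA^{-1/2}$ in $L^1(\sigma)$. Also $pH^+\le W_n$ and $\int W_n\,d\sigma\le CA$. Put $G=H^+/\ell_n$. By (17), it is now enough to prove
$$\mathrm E_n(pG\psi_n)\ge cN^{-2}\mathrm E_n(pG)-CA^{-1/2}. \tag{26}$$

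Drop the subscript $n$ from $\mathrm E_n$, $Y_n$, $\beta_n$ and $\psi_n$. As a function of $Y$, $G$ is a positive mixture of exponentials $e^{\xi Y}$ with $\xi\ge c_0$. Hence $G(Y)e^{-c_0Y}$ is non-decreasing.

By (19)–(21), both $|\mathrm E\psi|$ and $|\mathrm E(p\psi)|$ are at most $CA^{-1/2}$. Thus (10) gives $\mathrm E\psi_+\ge c$. Since $\psi_+\le\min\{K,(Y-\beta)_+/\varepsilon_-\}$, there is a constant $c_1>0$ such that $Y>\beta+c_1$ with probability at least $c$. Let $\Omega=\{\beta+c_1<Y\le N^2\}$. For large $N$ we have $\mathrm E(p1_\Omega)\ge c$, so
$$Q:=\mathrm E(pG1_\Omega)\ge cG(\beta+c_1)\ge cG(\beta).$$
The product $\{G(Y)-G(\beta)\}\psi$ is non-negative everywhere, because both factors change sign at $\beta$. On $\Omega$ it is at least $cN^{-2}G(Y)$. Therefore, for large $N$,
$$\mathrm E(pG\psi)\ge cN^{-2}Q-CA^{-1/2}G(\beta)\ge\tfrac c2N^{-2}Q.$$
On the other hand, the exponential moment bound gives
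$$\mathrm E(pG)\le G(\beta+c_1)+Q+\int_{Y>N^2}W_n\,d\sigma\le CQ+CAe^{-cN^2}.$$
This proves (26), and hence (25).

For $n<k$, apply the same argument to $1-g$ at the site $x_{n+1}$, with left and right interchanged. It gives
$$-\sum_{j>n}\int W_j\tilde\psi_j(1-g)\,d\sigma\ge-CA^{-1/2}.$$
For $n=k$ this sum is zero.

If $J_n<N^{-3}$, the fixed point property forces $\lambda_n=1$. Then (23)–(25) give $J_n\ge cN^{-2}-CA^{-1/2}>N^{-3}$, a contradiction. If $J_n>N^{-3}$, then $\lambda_n=N^{-8}$. In that case $J_n\le2K\mathcal C_n+A^{-1}\le CN^{-4}$, again a contradiction. So $J_n=N^{-3}$.

*Step 4: removal of the truncation.* By (16) and (21),
$$W_j(\phi-\tilde\psi_j)=\int\ell_x\{\phi-\delta(x)\}\,\eta_j(dx)+e_jV_j,\qquad j\le k.$$
The first term on the right has $\sigma$-integral zero, because $\delta$ is the posterior mean of $\phi$. Hence $e_j\int V_j\,d\sigma=J_{j-1}-J_j$. Taking $f=1$ in (18) gives $J_0=\int r\,d\sigma<N^{-3}$. So $e_1<0$ and $e_j=0$ for $2\le j\le k$. The equation $\phi=T\phi$ now reads
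$$\int\ell_x(\theta)\{\phi(\theta)-\delta(x)\}\,\eta(dx)+\ell_{x_{k+1}}(\theta)\phi(\theta)=r(\theta)+|e_1|V_1(\theta),\qquad\theta\in\Theta. \tag{27}$$

Keep $N$ and $\tau$ fixed, and let $x_{k+1}\to x_+$. Along a subsequence, each parameter converges, $e_1$ converges, and $\phi$ converges weak-star. Thus $\delta$ converges pointwise.

The mass that $|\eta|+\bar\rho$ gives to a unit $s$-interval grows at most quadratically with $s$, uniformly in the truncation. By Lemma 1(ii), dominated convergence applies to $\int\ell_x\,d\eta$, $\int\ell_x\delta\,d\eta$ and $r$ at each $\theta\in\Theta$, and $\ell_{x_{k+1}}(\theta)\to0$. The coefficient of $\phi(\theta)$ in (27) is at least $\ell_{x_1}(\theta)>0$. So $\phi(\theta)$ converges at every $\theta$. The limit is bounded by $2K$, has the limiting $\delta$ as its posterior mean, and satisfies (15). $\square$

## 4. The main result

We return to the gamma model, with $\theta$ denoting the rate. Put $L(x)=m(x)/x^{\alpha-1}$. Under assumption $\mathcal B$, both $L$ and $q=-L'/L$ decrease to zero, and $v=-q'$. For $b>0$, define
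$$F_b(x)=\pi_x(\theta\ge b),\qquad\mathcal C(b)=\int_0^\infty F_b(1-F_b)^{3/2}m\,dx.$$
The next lemma adapts the method of Karlin (1958). With exponent $1$ in place of $3/2$, $\mathcal C(b)$ would be Eaton's Dirichlet form evaluated at an indicator. The larger exponent is what allows the argument to reach priors with transient chains.

**Lemma 5.** *Assume $\mathcal B$. Let $b_1>b_2>\cdots>0$ with $\nu([b_1,\infty))>0$, and write $F_n=F_{b_n}$. Suppose that for each $n$ there is a $z$ with $F_n(z)\le1/4$ and $F_{n+1}(z)\ge3/4$. If $\sum_n1/\mathcal C(b_n)=\infty$, then the posterior mean of every bounded function is admissible.*

*Proof.* Let $|\phi|\le1$, and suppose that its posterior mean $\delta$ is dominated by $\delta+h$. After truncating this estimator to $[-1,1]$, we may assume that $|h|\le2$. The function $h$ is not almost everywhere zero, and $\mathrm E^\theta h^2\le2\mathrm E^\theta h\{\phi(\theta)-\delta\}$ for all $\theta$. Integrating over $[b_n,\infty)$, which has finite $\nu$-measure, gives
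$$\int h^2F_nm\le2\int h\operatorname{cov}_x(\phi,1_{\{\theta\ge b_n\}})\,m\le4\int|h|F_n(1-F_n)\,m.$$
Put
$$S_n=\int h^2\big(1-\sqrt{1-F_n}\big)m,\qquad I_n=\int h^2F_n\sqrt{1-F_n}\,m.$$
Since $F_n/2\le1-\sqrt{1-F_n}\le F_n$, we have $0<S_n<\infty$ and $I_n\le2S_n$. The Cauchy–Schwarz inequality gives $S_n^2\le16I_n\mathcal C(b_n)$.

By the monotone likelihood ratio property, $F_n\le F_{n+1}/3$ for $x\ge z$, and $1-F_{n+1}\le(1-F_n)/3$ for $x\le z$. So the odds of $F_{n+1}$ are everywhere at least three times those of $F_n$. Equivalently, $1-F_{n+1}\le(1-F_n)/(1+2F_n)$. As $1-(1+2t)^{-1/2}\ge t/3$ on $[0,1]$, it follows that $S_{n+1}\ge S_n+I_n/3$. Hence
$$\frac1{S_n}-\frac1{S_{n+1}}\ge\frac{I_n}{5S_n^2}\ge\frac1{80\,\mathcal C(b_n)}.$$
Summing over $n$ gives a contradiction. $\square$

*Proof of Theorem 1.* The gamma family has natural parameter $-\theta$ and log-concave carrier $x^{\alpha-1}$. Assumption $\mathcal B$ gives $\int_0^1m<\infty$, and hence $\int_1^\infty m=\infty$. If (2) fails, Theorem 2 applies.

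Now assume (2). We construct a sequence to which Lemma 5 applies. Constants may depend on $\alpha$. Fix $y>0$ and let $b=q(y)/6$. For $x<y$,
$$L(y)\ge L(x)\{1-F_b(x)\}e^{-b(y-x)}\qquad\text{and}\qquad L(y)\le L(x)e^{-q(y)(y-x)}.$$
Therefore
$$1-F_b(x)\le\{L(y)/L(x)\}^{5/6},\qquad x<y, \tag{28}$$
and so $L(x)\{1-F_b(x)\}^{3/2}\le L(y)e^{-q(y)(y-x)/4}$. For $x>y$ we have $L(x)F_b(x)\le L(y)e^{-b(x-y)}$. If $yq(y)\ge\alpha-1$, these bounds give
$$\mathcal C(q(y)/6)\le L(y)\int_0^\infty x^{\alpha-1}e^{-q(y)|x-y|/6}dx\le C\,\frac{m(y)}{q(y)}. \tag{29}$$

Put $u=q/m$ and $z_0=1$. Let $z_{j+1}$ be the first point at which both $q\le q(z_j)/24$ and $L\le L(z_j)/24$. One of these inequalities is an equality at $z_{j+1}$. In the first case, the integral of $v/m$ over the block $[z_j,z_{j+1}]$ is at most $\log24$ times the maximum of $u$ on the block. In the second, it is at most $24u(z_j)$. By (2), the block maxima of $u$ have an infinite sum.

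Let $u_j^*$ be the maximum of $u$ over the points of the $j$th block with $xq(x)\ge\alpha-1$, and let $y_j$ attain it. Put $u_j^*=0$ if there are no such points. Where $xq(x)<\alpha-1$, $m$ increases and $u$ decreases. Thus
$$\max_{[z_j,z_{j+1}]}u\le u(z_j)+u_j^*,\qquad u(z_{j+1})\le\frac{u(z_j)}{24}+u_j^*.$$
It follows that $\sum_ju_j^*=\infty$. Choose a residue class modulo $3$ on which the sum diverges, and discard the indices with $u_j^*=0$. By (29), the remaining thresholds $q(y_j)/6$ satisfy the series condition of Lemma 5. Each lies below a posterior mean, so there is prior mass above it.

Let $j<j'$ be retained indices, and take $z=z_{j+2}$. Then $q(z)\le q(y_j)/24$ and $L(y_{j'})\le L(z)/24$. Markov's inequality and (28) give
$$F_{q(y_j)/6}(z)\le\frac{6q(z)}{q(y_j)}\le\frac14,\qquad1-F_{q(y_{j'})/6}(z)\le24^{-5/6}<\frac14.$$
Lemma 5 now completes the proof. $\square$

It remains to show that (1) and (3) can disagree within the class studied by HMS.

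**Example 3.** Let $\alpha=1$, and put
$$a_k=k^2e^{-(k-1)^2/2},\qquad\theta_k=ke^{-k^2},\qquad t_k=e^{k^2}.$$
Let $\gamma(t)=(\pi t)^{-1/2}e^{-t}1_{\{t>0\}}$, and give $\nu$ the density $\theta^{-1}\sum_{k\ge1}a_k\gamma(\theta-\theta_k)$. This density is positive and finite on $(0,\infty)$, and $\int\theta\,\nu(d\theta)=\sum_ka_k<\infty$. The marginal density is
$$m(x)=(1+x)^{-1/2}\sum_{k\ge1}a_ke^{-\theta_kx}.$$
Keeping only the $k$th term and splitting the integral at $1/\theta_k$, we find
$$\int_{t_{k-1}}^{t_k}\frac{dx}{x^2m(x)}\le\frac C{a_k}\Big\{t_{k-1}^{-1/2}+\theta_k^{1/2}\int_1^kt^{-3/2}e^t\,dt\Big\}\le\frac C{k^2}.$$
So (1) fails. By the Cauchy–Schwarz inequality, $\int_1^\infty m=\infty$, and $\nu$ is improper. Moreover, $\liminf_{x\to\infty}xq(x)\ge1/2$. By Theorem 1 and Lemma 4(i) of HMS, failure of (1) together with $\liminf_{x\to\infty}xq(x)>0$ implies that the tail Markov chain is transient.

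Now let $k$ be large and $t_k-1/\theta_k\le x\le t_k$. The $k$th term of the series is of exact order $k^2e^{-k^2/2}$. The sum of the later terms is at most of this order. The earlier terms total at most $C\exp(-\theta_{k-1}t_k/2)$, which is negligible. Hence $q(x)\ge c\theta_k$ and $m(x)\le Ck^2e^{-k^2}$ on this interval, and
$$\int_{t_k-1/\theta_k}^{t_k}\frac{q(x)^2}{m(x)}\,dx\ge\frac ck.$$
Thus (3) holds, and $\nu$ is $\mathcal P$-admissible although its tail Markov chain is transient.
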